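# Fundamental Limits of the Unfolding Approach to Low-CP-Rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor of canonical polyadic (CP) rank $r$ satisfies a rank constraint on each of its unfoldings, and more generally on each matrix that depends linearly on its entries. We determine how many samples are needed to complete an $n\times\dots\times n$ tensor of fixed order $d$ when all of these constraints are imposed together. For $n^{j-1}<r\le n^j$ and $2j<d$, the threshold for random samples has order $n^jr+r^{2+1/j}$, although the tensor has only $O(nr)$ parameters. Above the threshold, the unfoldings alone force every completion to be correct in 99% of its entries. Below it, for $r\ge\sqrt n$, some completion satisfies all the constraints and is wrong in every missing entry. For $r\le n/6$, the range studied by Ashraphijuo and Wang, the threshold for finite and for unique completability has order $n\log n+nr+r^3$. Thus their unfolding approach can be improved beyond their CP bound when $r=o(n)$, but it cannot reach the CP optimum once $r\gg\sqrt n$. If the samples may be chosen freely, the answer is $nr+r^2$ up to logarithmic factors.

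**Index Terms:** Low-rank tensor completion, CP decomposition, unfolding, linear flattening, finite completability, unique completability, sample complexity.

## I. Introduction

Multi-way data with missing entries are often modeled by a tensor of low CP rank. Since this rank is hard to work with, it is common to rearrange the tensor into a matrix, called an unfolding, and to constrain the rank of that matrix instead. This paper determines the cost, in samples, of replacing tensor rank by matrix ranks.

Ashraphijuo and Wang [1] compare the two approaches for a generic $d$-way tensor of side $n$ and rank $r\le n/6$. For fixed $d$, they give a bound of order $n^2\max\{\log n,r\}$ under the CP constraint. Applying [2] to a single unfolding, they obtain order $n^{\lceil(d+1)/2\rceil}\max\{\log n,r\}$. Hamaguchi and Tanigawa [3] later showed that $(1+o(1))n\log n$ random samples suffice under the CP constraint when $r$ is constant. Several unfoldings are constrained at once in the Tucker, hierarchical Tucker and tensor-train models, which have $O(nr+r^d)$, $O(nr+r^3)$ and $O(nr^2)$ parameters, respectively. Recovery and generalization bounds for these models appear in [4]–[6].

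Here we impose all unfolding constraints together, which defines the flattening variety of [7]. For the lower bounds we also impose the constraints from all *linear flattenings*, such as the Koszul and Young flattenings. For fully observed tensors, these constraints are known to be subject to the cactus barrier [8]–[10], which limits the rank that they can certify. We find the corresponding barrier for completion and show that it is attained.

Let $1\le r\le n^{\lfloor d/2\rfloor}$, since for larger $r$ the unfoldings are unconstrained. Let $j$ be the least positive integer with $r\le n^j$, and define
$$
\Phi=\begin{cases}n^jr+r^{2+1/j},&2j<d,\\ n^jr,&2j=d.\end{cases}\tag{1}
$$
We address three problems.

**Problem (i):** How many samples do the matrix rank constraints need if the sampling pattern may be designed?

We show that with fewer than about $r^2/\log^{d-2}r$ samples they determine no missing entry, whatever the pattern (Theorem 1). For $2j<d$, a suitable pattern of size $O(nr+r^2)$ gives a unique completion (Theorem 2).

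**Problem (ii):** How many random samples do they need?

Our main result is that the answer is $\Phi$, up to constant factors (Theorems 3 and 4). The lower bound interpolates arbitrary data by a recursive sum of tensors built from small odd-order tensors. The upper bound rests on a bounded-degree parametrization of the flattening variety with $O(\Phi)$ variables. When $r=n^a$ with $a>1$ not an integer and $2j<d$, this is polynomially fewer variables than in any of the three models above.

**Problem (iii):** In the range $r\le n/6$ of [1], when do they give finitely many completions, or exactly one?

Both thresholds have order $n\log n+nr+r^3$ (Theorem 5). The same proof gives order $n\log n+nr$ under the CP constraint. So the advantage of CP rank over matrix ranks is bounded for $r\le\sqrt n$, and is a factor of order $r^2/n$ for $\sqrt n\le r\le n/6$.

Section II fixes the notation. Sections III, IV and V treat Problems (i), (ii) and (iii), respectively. Section VI compares the bounds, and Section VII lists what remains open. No result of [1] is used in the proofs.

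## II. Background

### A. Preliminaries and Notations

Throughout, $d\ge3$ is fixed and $n\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $d$, and logarithms are natural. A tensor is a real function on $[n]^d$, where $[n]=\{1,\dots,n\}$.

For $I\subseteq[d]$ with complement $\bar I$, the unfolding $\mathbf X_{(I)}$ of a tensor $\mathcal X$ has the entry $\mathcal X(x)$ in row $x_I$ and column $x_{\bar I}$. Put
$$\mu(\mathcal X)=\max_{I\subseteq[d]}\operatorname{rank}\mathbf X_{(I)}.$$
This quantity is subadditive and is unchanged by a change of basis in any mode.

A *linear flattening* is a linear map $L$ from tensors to matrices of any size. Let $\rho(L)$ be the largest rank of $L$ on a rank-one tensor. We consider three sets:

- $\mathsf{CP}_r$, the tensors of CP rank at most $r$;
- $\mathsf{LF}_r$, the tensors with $\operatorname{rank}L(\mathcal X)\le r\rho(L)$ for every linear flattening $L$;
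- $\mathsf{UF}_r$, the tensors with $\mu(\mathcal X)\le r$.

They satisfy $\mathsf{CP}_r\subseteq\mathsf{LF}_r\subseteq\mathsf{UF}_r$. Hence a lower bound for $\mathsf{LF}_r$, or an upper bound for $\mathsf{UF}_r$, applies to both relaxations.

The sampled tensor is
$$\mathcal U(x)=\sum_{l=1}^r\mathbf A_1(x_1,l)\cdots\mathbf A_d(x_d,l),\qquad\mathbf A_i\in\mathbb R^{n\times r}.$$
It is *generic* if the entries of the $\mathbf A_i$ are algebraically independent over $\mathbb Q$, which holds for almost every choice. For nonempty $I$, put $\mathbf A_I(y,l)=\prod_{i\in I}\mathbf A_i(y_i,l)$. We use three standard facts.

- **Fact 1:** For generic factors, every square submatrix of $\mathbf A_I$ is nonsingular, because its determinant expands into distinct monomials. Hence every $r\times r$ submatrix of $\mathbf U_{(I)}=\mathbf A_I\mathbf A_{\bar I}^\top$ is nonsingular.

- **Fact 2** [11]: A list of $v$ polynomials of degree at most $D$ in $P$ variables has at most $\binom{vD+P}{P}$ zero patterns.

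- **Fact 3** [12]: Let a family of subsets of a finite set have VC dimension at most $v$, and let $\delta,\epsilon\in(0,1)$. Draw at least $C_0\delta^{-1}(v\log(2/\delta)+\log(2/\epsilon))$ independent uniform points, where $C_0$ is an absolute constant. With probability at least $1-\epsilon$, they meet every member of density at least $\delta$.

### B. Problem Statement and A Motivating Example

A sampling pattern is a set $\Omega\subseteq[n]^d$, and a *completion* is a tensor that agrees with $\mathcal U$ on $\Omega$. We study the completions in $\mathsf{LF}_r$ and $\mathsf{UF}_r$.

**Remark 1.** One obstruction is common to all three sets. If the slice $x_1=t$ of a generic $\mathcal U$ has fewer than $r$ samples, then row $t$ of $\mathbf A_1$ can vary in an affine space without changing them. By Fact 1, every missing entry of that slice varies with it. So at least $nr$ samples are needed for finite completability.

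The motivating example in [1] is a rank-one $2\times2\times2$ tensor with four samples, which no single unfolding can complete. The three unfoldings together do complete it, because $\mathsf{UF}_1=\mathsf{CP}_1$.

A real loss appears at large rank. Let $d=3$ and $r=8k$. Split each mode into $k$ groups, and sample one entry in each of the $k^3$ resulting cells. The completion that is constant on cells has $\mu\le k$, so it lies in $\mathsf{LF}_r$ by Lemma 1 below. Thus $r^3/512$ evenly spread samples can fail, although there are at most $3nr$ parameters.

## III. Deterministic Conditions

Section III-A gives two algebraic lemmas and a criterion for a pattern to determine no missing entry. Section III-B applies them to Problem (i).

### A. Geometry

The first lemma says that the unfoldings control all linear flattenings up to a constant factor. It is a form of the barrier of [8]–[10], and the proof follows the method of [8].

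**Lemma 1.** *If $\mu(\mathcal X)\le r/2^d$, then $\mathcal X\in\mathsf{LF}_r$.*

*Proof.* Fix $L$, put $\rho=\rho(L)$, and let $\mathbf M(z)=L(z_1\otimes\dots\otimes z_d)$ for vectors $z_i$ of indeterminates. All minors of $\mathbf M$ of size $\rho+1$ vanish, and some minor of size $\rho$ is nonzero at a real point $w$. The corresponding submatrix of $\mathbf M(w+z)$ is invertible over the ring of formal power series in $z$. Therefore
$$\mathbf M(w+z)=\sum_{l=1}^{\rho}\mathbf f_l\mathbf g_l^\top\tag{2}$$
for some vectors $\mathbf f_l,\mathbf g_l$ of power series.

For a series $f$, let $f^I$ be the vector of its coefficients on the monomials $\prod_{i\in I}z_i(x_i)$. Define $\lambda(f)=\langle\mathcal X,f^{[d]}\rangle$. Then
$$\lambda(fg)=\sum_{I\subseteq[d]}(f^I)^\top\mathbf X_{(I)}\,g^{\bar I}.$$
Apply $\lambda$ to every entry of (2). The left side becomes $L(\mathcal X)$. The right side becomes a sum of $2^d\rho$ matrices, each of rank at most $\mu(\mathcal X)$. ∎

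The second lemma is a multilinear relative of the Eakin–Sathaye theorem [13] and of interpolation on hyperbolic crosses [14].

**Lemma 2.** *Let $\phi$ be a multilinear map on $(\mathbb R^n)^I$ whose values span a space $E$ of dimension at most $R$. For vectors $u_{i,t}\in\mathbb R^n$, $i\in I$, $t\in[n]$, write $u_\alpha=(u_{i,\alpha_i})_{i\in I}$. For almost every choice of these vectors, $E$ is spanned by the $\phi(u_\alpha)$ with $\prod_i\alpha_i\le R$.*

*Proof.* For almost every choice, the vectors of each mode form a basis, and for every $B\subseteq[n]^I$ the family $(\phi(u_\beta))_{\beta\in B}$ has the largest rank attainable by any choice. This largest rank is unchanged when the indices within each mode are permuted.

Suppose $\prod_i\alpha_i>R$. The family indexed by the box $\{\beta:\beta\le\alpha\}$ is then dependent, so some member can be deleted without lowering its rank. The permutations preserving the box act transitively on it, so the member $\alpha$ can be deleted. Hence $\phi(u_\alpha)$ is a combination of the $\phi(u_\beta)$ with $\beta\le\alpha$ and $\beta\ne\alpha$. Induction on $\sum_i\alpha_i$ completes the proof. ∎

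**Definition 1.** Let $\Omega$ be a nonempty pattern in a grid $[n_1]\times\dots\times[n_d]$. Its *interpolation rank* $\iota(\Omega)$ is the least $R$ for which there is a linear space $W$ of tensors on the grid such that:

1. every member of $W$ has $\mu\le R$;
2. for every position $x$, every real function on $\Omega\cup\{x\}$ is the restriction of a member of $W$.

We set $\iota(\emptyset)=0$. A pattern in $[n]^d$ is *blind* if $\iota(\Omega)\le r/2^d$.

**Lemma 3.** *If $\Omega$ is blind, then every tensor $\mathcal U$ has infinitely many completions in $\mathsf{LF}_r$. One of them differs from $\mathcal U$ at every position outside $\Omega$.*

*Proof.* Take $W$ from Definition 1, so that $W\subseteq\mathsf{LF}_r$ by Lemma 1. If $\Omega$ is empty, take the constant tensors instead. Since $r/2^d<n^{\lfloor d/2\rfloor}$, the space $W$ does not contain all tensors, and so $\Omega\ne[n]^d$.

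The completions in $W$ form a nonempty affine space on which every missing entry is a nonconstant affine function. Any point outside finitely many hyperplanes of this space has the required property. ∎

### B. Designed Sampling Patterns

The following bound holds for every pattern, so it also covers adaptive sampling.

**Theorem 1.** *For every $\Omega$, with $R=|\Omega|+1$,*
$$\iota(\Omega)\le2\sqrt R\,(1+\log R)^{(d-2)/2}.$$
*In particular, for $r\ge2$, every pattern with at most $cr^2/\log^{d-2}r$ entries is blind.*

*Proof.* For each $x$, consider the multilinear map sending $(v_1,\dots,v_d)$ to the restriction of $v_1\otimes\dots\otimes v_d$ to $\Omega\cup\{x\}$. Choose bases $(u_{i,t})$ that satisfy Lemma 2 for all these maps. Then the span $W$ of the tensors $\bigotimes_iu_{i,\alpha_i}$ with $\prod_i\alpha_i\le R$ satisfies condition 2 of Definition 1.

Put $\ell=1+\log R$. For $T>0$, at most $T\ell^{s-1}$ tuples in $[R]^s$ have product at most $T$. This follows by summing $T/(\alpha_1\cdots\alpha_{s-1})$ over the first $s-1$ coordinates.

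Let $|I|=s$ with $0<s<d$, and write a member of $W$ in the bases $(u_{i,t})$. Each nonzero entry has $\prod_{i\in I}\alpha_i\le T$ or $\prod_{i\notin I}\alpha_i\le R/T$. So the support of the unfolding is covered by at most $T\ell^{s-1}$ rows and $(R/T)\ell^{d-s-1}$ columns. Taking $T=\sqrt R\,\ell^{d/2-s}$ bounds its rank by $2\sqrt R\,\ell^{d/2-1}$. ∎

The matching construction uses Strassen's commutation equations [15]. The idea of observing two full slices and few entries of the others also appears in [16].

**Theorem 2.** *If $r\le n^{\lfloor(d-1)/2\rfloor}$, there is a pattern with at most $C(nr+r^2)$ entries for which every generic $\mathcal U$ is the only completion in $\mathsf{LF}_r$.*

*Proof.* First let $d=2h+1$, and put $k=\lceil r^{1/h}\rceil\le n$. For each mode $q$, split the other modes into two groups of size $h$. The entries with $x_q=t$ and all other coordinates in $[k]$ form a $k^h\times k^h$ matrix
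$$\mathbf U_t=\mathbf A\boldsymbol\Lambda_t\mathbf B^\top,$$
where $\mathbf A$ and $\mathbf B$ have full column rank $r$ and $\boldsymbol\Lambda_t$ is diagonal. Sample all of $\mathbf U_1$ and $\mathbf U_2$, and any $r$ entries of each other $\mathbf U_t$. Since $k^h\le2^hr$, the pattern has the stated size.

Let $\mathcal X\in\mathsf{LF}_r$ be a completion, with corresponding matrices $\mathbf X_t$. The matrices $[\mathbf X_1\ \mathbf X_t]$ and $[\mathbf X_1^\top\ \mathbf X_t^\top]$ are submatrices of unfoldings, so they have rank at most $r$. Hence $\mathbf X_t=\mathbf A\mathbf Y_t\mathbf B^\top$ for some $\mathbf Y_t$. The linear flattening
$$\begin{pmatrix}0&\mathbf X_1&-\mathbf X_2\\-\mathbf X_1&0&\mathbf X_t\\\mathbf X_2&-\mathbf X_t&0\end{pmatrix}$$
has $\rho\le2$, because a skew-symmetric $3\times3$ matrix is singular. After removing $\mathbf A$ and $\mathbf B$, a Schur complement shows that its rank is
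$$2r+\operatorname{rank}(\boldsymbol\Lambda\mathbf Y_t-\mathbf Y_t\boldsymbol\Lambda),\qquad\boldsymbol\Lambda=\boldsymbol\Lambda_2\boldsymbol\Lambda_1^{-1}.$$
So $\mathbf Y_t$ commutes with a diagonal matrix with distinct entries, and is itself diagonal. By Fact 1, the $r$ samples give $\mathbf Y_t=\boldsymbol\Lambda_t$. Thus $\mathcal X(x)=\mathcal U(x)$ whenever at most one coordinate of $x$ exceeds $k$.

We continue by induction on the number of coordinates exceeding $k$. If $x$ has at least two, choose $I$ of size $h$ containing some but not all of them. Choose $P\subseteq[k]^I$ and $Q\subseteq[k]^{\bar I}$ of size $r$. The submatrices of $\mathbf X_{(I)}$ and $\mathbf U_{(I)}$ on $(P\cup\{x_I\})\times(Q\cup\{x_{\bar I}\})$ are singular. By induction they agree away from $x$, and their common block on $P\times Q$ is nonsingular. Hence they also agree at $x$.

Now let $d=2h+2$, and use the above pattern in each of the slices $x_1=1$ and $x_d=1$. These slices of $\mathcal U$ are generic, and those of $\mathcal X$ satisfy all linear flattening constraints, so both slices are determined. For any remaining $x$, repeat the last argument with $I=[h+1]$, rows $P$ having $x_1=1$, and columns $Q$ having $x_d=1$. ∎

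## IV. Probabilistic Conditions

From now on, each position is sampled independently with probability $p$, and $m=pn^d$ is the expected number of samples. We first prove the lower bound for $\mathsf{LF}_r$ and then the upper bound for $\mathsf{UF}_r$.

### A. Lower Bound

The example in Section II-B has one sample per cell. A random pattern has cells with several samples, and we treat these in layers, in the spirit of multilevel hashing [17].

**Lemma 4.** *Let $\pi=\pi_1\times\dots\times\pi_d$, where $\pi_i:[n_i]\to[k_i]$. For a pattern $\Omega$, let $\Omega_t$ be the set of $z\in\prod_i[k_i]$ whose cell $\pi^{-1}(z)$ contains at least $t$ points of $\Omega$. Then*
$$\iota(\Omega)\le1+\sum_{t\ge1}\iota(\Omega_t).$$
*In particular, $\iota(\Omega)\le2|\Omega|$.*

*Proof.* Assume $\Omega\ne\emptyset$, and let $\Omega_T$ be the last nonempty layer. For $t\le T$, let $W_t$ attain $\iota(\Omega_t)$, and let $W_{T+1}$ consist of the constant tensors. Choose jointly generic rank-one tensors $\mathcal B_1,\dots,\mathcal B_{T+1}$. Let $W$ be the space of all tensors
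$$\mathcal X(x)=\sum_{t=1}^{T+1}\mathcal B_t(x)\,\mathcal Y_t(\pi(x)),\qquad\mathcal Y_t\in W_t.$$
Each unfolding of the $t$-th term arises from that of $\mathcal Y_t$ by selecting, repeating and scaling rows and columns. This gives the required bound on $\mu(\mathcal X)$.

Now prescribe values on $\Omega'=\Omega\cup\{x\}$. Each layer $\Omega'_t$ is $\Omega_t$ with at most one point added, so $\mathcal Y_t$ can be given arbitrary values on $\Omega'_t$. Consider a cell $z$ with exactly $b\ge1$ points of $\Omega'$. By Fact 1, the prescribed values there form a nonsingular linear system for $\mathcal Y_1(z),\dots,\mathcal Y_b(z)$. Its right side involves only the data and the values $\mathcal Y_t(z)$ with $t>b$.

Choose $\mathcal Y_{T+1},\dots,\mathcal Y_1$ in this order. When $\mathcal Y_t$ is chosen, every $z\in\Omega'_t$ has $b\ge t$, so the right side of its system is already known. We give $\mathcal Y_t(z)$ the value that the system requires. In the end all the systems are satisfied.

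The last assertion is the case $k_1=\dots=k_d=1$. ∎

A tensor of odd order $2h+1$ and side $k$ has $k^{2h+1}$ free entries, while its unfoldings have rank at most $k^h$. The next lemma shows that these entries can be used to fit a random pattern with only a constant loss.

**Lemma 5.** *Let $h\ge1$, $s=2h+1\le d$ and $\gamma=h/s$. Then*
$$\mathbb E\,\iota(\Omega)\le C\left(m^\gamma+\frac m{n^{h+1}}\right).$$

*Proof.* We use the following bound: a sum of independent Bernoulli variables with mean at most $\theta$ is at least $t$ with probability at most $\theta^t/t!$.

First consider random patterns $\Gamma\subseteq[N]^s\times[1]^{d-s}$ in which the positions are included independently, each with probability at most $M/N^s$. Let $g(M)$ be the supremum of $\mathbb E\,\iota(\Gamma)$ over all $N$ and all such distributions. We always have $\iota(\Gamma)\le N^h$, and Lemma 4 gives $g(M)\le2M$.

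Fix $\eta\in(0,1)$ so small that $\sum_{t\ge2}(2^s\eta^{t-1})^\gamma\le1/2$, which implies $2^s\eta\le1/2$. We claim that
$$g(M)\le KM^\gamma,\qquad K=4\cdot3^h\eta^{-\gamma}.\tag{3}$$
This holds for $M\le1$. By induction on $\lceil\log_2M\rceil$, let $M>1$ and assume (3) for all arguments up to $M/2$. Put $k=\lceil2(M/\eta)^{1/s}\rceil$, so that $1+k^h\le KM^\gamma/2$. If $N\le k$, the bound $\iota(\Gamma)\le N^h$ suffices.

Otherwise, split each of the first $s$ modes into $k$ groups of size at most $2N/k$. The cell counts are independent, with means at most $\theta=2^sM/k^s\le\eta$. So the $t$-th layer is a random pattern of the same kind, with parameter at most $k^s\theta^t\le2^s\eta^{t-1}M$. We bound the first layer by $k^h$ and the others by induction. Lemma 4 gives
$$\mathbb E\,\iota(\Gamma)\le1+k^h+K\sum_{t\ge2}(2^s\eta^{t-1}M)^\gamma\le KM^\gamma,$$
which proves (3).

We return to $\Omega$. If $m<1$, then $\mathbb E\,\iota(\Omega)\le2m\le2m^\gamma$, so assume $m\ge1$. Apply Lemma 4 with $\pi$ the projection onto the first $s$ modes. The cell counts have mean $\theta=m/n^s$, so (3) gives
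$$\mathbb E\,\iota(\Omega)\le1+n^h\sum_{t\ge1}\min\{1,\,K(\theta^t/t!)^\gamma\}.$$
If $\theta\le1$, the sum is at most $C\theta^\gamma$, and $n^h\theta^\gamma=m^\gamma$. If $\theta>1$, then $\theta^t/t!\le2^{-t}$ for $t\ge6\theta$. The sum is then at most $C\theta$, and $n^h\theta=m/n^{h+1}$. ∎

**Theorem 3.** *Let $\sqrt n\le r\le n^{\lfloor d/2\rfloor}$. Then $\Omega$ is blind with probability at least $1-C(m/\Phi)^{1/3}$. In that event, every tensor has infinitely many completions in $\mathsf{LF}_r$, and one of them is wrong in every missing entry.*

*Proof.* We may assume $m\le\Phi$. We first find $h\ge1$ with $2h+1\le d$ and
$$\Phi\le2\min\{r^{2+1/h},\,n^{h+1}r\}.\tag{4}$$

(i) Suppose $2j<d$ and $r^{2+1/j}\ge n^jr$. Take $h=j$. Then $\Phi\le2r^{2+1/j}\le2n^{j+1}r$, because $r\le n^j$. This case includes $j=1$, because $r\ge\sqrt n$.

(ii) Otherwise $j\ge2$, and we take $h=j-1$. Then $\Phi\le2n^jr\le2r^{2+1/(j-1)}$, because $r>n^{j-1}$.

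In Lemma 5 we have $1/\gamma=2+1/h$ and $\gamma\ge1/3$. So (4) gives $\mathbb E\,\iota(\Omega)\le Cr(m/\Phi)^{1/3}$. Markov's inequality and Lemma 3 complete the proof. ∎

**Remark 2.** Order $\Phi$ is also necessary for $r<\sqrt n$, where $\Phi\le2nr$. If $m=o(nr)$, then with high probability all but $o(n)$ of the slices $x_1=t$ have fewer than $r$ samples. By Remark 1, some completion in $\mathsf{CP}_r$ is then wrong in a fraction $1-o(1)$ of its entries.

### B. Upper Bound

The tensor-train format stores, for each mode, one $R\times R$ matrix for each of the $n$ indices. When all unfoldings have rank at most $R$, the modes can be processed in any order. This lets us store such matrices for only $R^{1/j}$ indices per mode.

**Lemma 6.** *Let $R\ge1$ and $1\le j<d$ be integers. Then $\mathsf{UF}_R$ is covered by the images of at most $n^{d2^dR}$ polynomial maps, each of degree at most $2^d$ in at most $C(n^jR+R^{2+1/j})$ variables.*

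*Proof.* View $\mathcal Z\in\mathsf{UF}_R$ as a multilinear form. Let $\phi_I$ be the map that substitutes vectors in the modes of $I$ and returns a form in the other modes. Its values span the row space of $\mathbf Z_{(I)}$. Choose vectors $u_{i,t}$ satisfying Lemma 2 for every $\phi_I$.

The *letters* of mode $i$ are the $n$ standard basis vectors and the $n$ vectors $u_{i,t}$. A *word* on $I$ has one letter for each mode in $I$. Call the letter $u_{i,t}$ *small* if $t\le R^{1/j}$.

For each $I$ with $|I|\ge j$, Lemma 2 provides words $\beta_I^1,\dots,\beta_I^R$, possibly repeated, whose images span the row space. Each has the form $u_\alpha$ with $\prod_i\alpha_i\le R$, and therefore contains a small letter. There are at most $n^{d2^dR}$ possibilities for all these tuples $\alpha$. We construct one polynomial map for each possibility.

A *coordinate vector* of a word $y$ on $I$ is any $\mathbf c(y)\in\mathbb R^R$ with
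$$\phi_I(y)=\sum_a\mathbf c(y)_a\,\phi_I(\beta_I^a).$$
Such a relation remains valid when the same letter of a further mode is appended to all its words. The variables of the map are:

1. a coordinate vector for each word on $j$ modes;
2. a coordinate vector $\mathbf g(I,i,t,b)$ for the word $(u_{i,t},\beta^b_{I\setminus\{i\}})$, whenever $|I|>j$, $i\in I$, $b\le R$ and $u_{i,t}$ is small;
3. the $R$ numbers $\phi_{[d]}(\beta_{[d]}^a)$.

Their number is at most $2^d(2n)^jR+d2^dR^{2+1/j}+R$.

Let $y$ be a word on $I$ with $|I|>j$. Write $y=(y',y_q)$, where $q=\max I$. Then
$$\phi_I(y)=\sum_a\mathbf c(y')_a\,\phi_I(\beta^a_{I\setminus\{q\}},y_q).$$
The word $\beta^a_{I\setminus\{q\}}$ contains a small letter, and we let $u_{i_a,t_a}$ be the first one. Write $(\beta^a_{I\setminus\{q\}},y_q)=(u_{i_a,t_a},z_a)$, where $z_a$ is a word on $I\setminus\{i_a\}$. Expanding $z_a$ in turn shows that
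$$\mathbf c(y)=\sum_{a,b}\mathbf c(y')_a\,\mathbf c(z_a)_b\,\mathbf g(I,i_a,t_a,b)$$
is a coordinate vector of $y$.

Both $y'$ and $z_a$ have $|I|-1$ letters. By induction, $\mathbf c(y)$ is a polynomial in the variables of degree at most $2^{|I|-j+1}-1$, and this polynomial depends only on $y$ and the chosen tuples $\alpha$. Finally, each entry of $\mathcal Z$ equals $\sum_a\mathbf c(y)_a\phi_{[d]}(\beta^a_{[d]})$ for a word $y$ of standard basis vectors. ∎

We now count zero patterns, as is done with sign patterns in [6], [18].

**Theorem 4.** *Let $1\le r\le n^{\lfloor d/2\rfloor}$ and $\delta,\epsilon\in(0,1)$. Suppose*
$$m\ge C\delta^{-1}\bigl(\Phi\log(2/\delta)+\log(2/\epsilon)\bigr).$$
*With probability at least $1-\epsilon$, any two members of $\mathsf{UF}_r$ that agree on $\Omega$ differ in fewer than $\delta n^d$ positions. The same holds for $\mathsf{CP}_r$, with $nr$ in place of $\Phi$.*

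*Proof.* The difference of two members lies in $\mathsf{UF}_{2r}$. This set is covered by at most $n^{Cr}$ polynomial maps of degree at most $2^d$ in $P=\lceil C\Phi\rceil$ variables. For $2j<d$ this is Lemma 6, and for $2j=d$ it follows by factoring one square unfolding.

If the supports of the members of $\mathsf{UF}_{2r}$ shatter $v$ positions, then Fact 2 gives
$$2^v\le n^{Cr}\bigl(e(1+2^dv/P)\bigr)^P.$$
Since $r\log n\le\Phi$, this implies $v\le C\Phi$.

A Poisson number, with mean $m$, of independent uniform points covers each position independently with probability $1-e^{-p}\le p$. So $\Omega$ can be coupled to contain these points. Their number is at least $m/2$ except with probability $e^{-m/8}\le\epsilon/2$. By Fact 3, with total failure probability at most $\epsilon$, the pattern meets every support of density at least $\delta$.

For $\mathsf{CP}_r$, use instead the CP parametrization of $\mathsf{CP}_{2r}$, which has degree $d$ in $2dnr$ variables. ∎

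**Remark 3.** Both $\mathsf{LF}_r$ and $\mathsf{UF}_r$ have dimension $\Theta(\Phi)$. The parametrizations above give the upper bound. For $r\ge\sqrt n$, Theorem 3 gives a blind pattern of size at least $\lfloor c\Phi\rfloor$, and hence a linear space of at least that dimension in $\mathsf{LF}_r$. For smaller $r$, varying $\mathbf A_1$ gives a linear space of dimension $nr$.

## V. Conditions for Finite and Unique Completability

In this section $r\le n/6$, so $\Phi=nr+r^3$. To turn Theorem 4 into exact recovery, we show that a member of $\mathsf{UF}_r$ that mostly agrees with a generic $\mathcal U$ has CP rank at most $r$. We begin with matrices, using a dimension count of the kind familiar from matrix rigidity [19].

**Lemma 7.** *Let $\mathbf U=\mathbf A\mathbf B^\top$, where the entries of $\mathbf A,\mathbf B\in\mathbb R^{n\times r}$ are algebraically independent. Suppose $\mathbf X$ has rank at most $r$ and differs from $\mathbf U$ in at most $n^2/100$ entries. Then $\mathbf X$ and $\mathbf U$ agree on a submatrix with at least $0.9n$ rows and $0.9n$ columns.*

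*Proof.* Delete the rows and columns with more than $n/10$ differences. This leaves $n_1\ge0.9n$ rows and $n_2\ge0.9n$ columns, and we keep the same names for the restricted matrices. Suppose that $\mathbf Z=\mathbf X-\mathbf U$ has rank $s\ge1$, and note that $s\le2r$.

The entries of $\mathbf Z$ are rational functions of $s$ of its rows and $s$ of its columns. These contain at most $0.2sn$ nonzero entries, which generate a field $\mathbb K$ over $\mathbb Q$. Factor $\mathbf Z=\mathbf E\mathbf F^\top$ over $\mathbb K$, with $s$ columns in each factor.

Let $[\mathbf A\ \mathbf E]$ and $[\mathbf B\ \mathbf F]$ have ranks $r+s-a$ and $r+s-b$. Since $\mathbf X=[\mathbf A\ \mathbf E][\mathbf B\ \mathbf F]^\top$, Sylvester's inequality gives $r\ge r+s-a-b$. So $a+b\ge s$.

Some $a$ columns of $\mathbf A$ are combinations of its other $r-a$ columns and the columns of $\mathbf E$. Hence the entries of $\mathbf A$ lie in a field generated over $\mathbb K$ by at most
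$$n_1(r-a)+a(r-a+s)\le n_1r-a(n_1-3r)\le n_1r-0.4an$$
numbers. The same holds for $\mathbf B$, with $n_2$ and $b$. The entries of $\mathbf A$ and $\mathbf B$ therefore have transcendence degree at most $(n_1+n_2)r-0.2sn$ over $\mathbb Q$. This contradicts their independence, so $\mathbf Z=0$. ∎

**Lemma 8.** *Let $\mathcal U$ be generic, and let $\mathcal X\in\mathsf{UF}_r$ differ from it in at most $2^{-d-4}n^d$ positions. Then $\mathcal X$ has a CP decomposition with factors $\mathbf A_i'\in\mathbb R^{n\times r}$, where each $\mathbf A'_i$ agrees with $\mathbf A_i$ in at least $0.9n$ rows.*

*Proof.* Fix a mode $i$ and any second mode. By averaging, some matrix slice in these two modes has at most $n^2/100$ differences. This slice of $\mathcal U$ is $\mathbf A_i\mathbf B^\top$, with algebraically independent factors. The same slice of $\mathcal X$ has rank at most $r$. By Lemma 7, the slices agree on a set $G_i$ of at least $0.9n$ rows and on at least $r$ columns.

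Take $r$ of these columns from $\mathcal X$, and multiply on the right by the inverse of the corresponding block of $\mathbf B^\top$. This gives a matrix $\mathbf A'_i$ that equals $\mathbf A_i$ on $G_i$. It has rank $r$, so it spans the column space of $\mathbf X_{(\{i\})}$.

Doing this in every mode gives $\mathcal X=(\mathbf A_1'\otimes\dots\otimes\mathbf A'_d)\mathcal G$ for a tensor $\mathcal G$ on $[r]^d$. Let $\mathcal I$ be the diagonal tensor of ones. On $G_1\times\dots\times G_d$ we have
$$\mathcal X-\mathcal U=(\mathbf A_1\otimes\dots\otimes\mathbf A_d)(\mathcal G-\mathcal I).$$
By Fact 1, every nonzero vector in the column space of $\mathbf A_i$ has at least $0.9n-r\ge n/2$ nonzero entries in $G_i$. Applying this one mode at a time, $\mathcal G\ne\mathcal I$ would give at least $(n/2)^d$ differences. Hence $\mathcal G=\mathcal I$. ∎

**Theorem 5.** *Let $1\le r\le n/6$ and $\epsilon\in(0,1)$.*

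*(i) If $m\ge C(n\log(n/\epsilon)+nr+r^3)$, then with probability at least $1-\epsilon$, every generic $\mathcal U$ is the only completion in $\mathsf{UF}_r$.*

*(ii) If $n\to\infty$ and $m=o(n\log n+nr+r^3)$, then with probability $1-o(1)$, every generic $\mathcal U$ has infinitely many completions in $\mathsf{LF}_r$.*

*Proof.* (i) Apply Theorem 4 with $\delta=2^{-d-4}$. Except with probability $\epsilon/2$, every completion $\mathcal X\in\mathsf{UF}_r$ has the form given by Lemma 8. Let $B$ be the set of pairs $(i,t)$ for which row $t$ of $\mathbf A'_i$ differs from row $t$ of $\mathbf A_i$. It has at most $n/10$ members in each mode, and it is nonempty if $\mathcal X\ne\mathcal U$.

For $(i,t)\in B$, let $N_{i,t}$ count the samples $x$ with $x_i=t$ and $(i',x_{i'})\notin B$ for all $i'\ne i$. Each such sample is a linear equation satisfied by both versions of row $t$. By Fact 1, any $r$ of these equations determine the row. So $N_{i,t}<r$ for every $(i,t)\in B$.

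For a fixed set $B$, the $N_{i,t}$ count disjoint sets of positions. They are therefore independent binomial variables, with means at least $0.9^{d-1}m/n\ge2r$. By Chernoff's bound, each is less than $r$ with probability at most
$$q=\exp\bigl(-0.9^{d-1}m/(8n)\bigr)\le\epsilon/(4dn).$$
Summing over all nonempty $B$ gives a failure probability of at most $(1+q)^{dn}-1\le\epsilon/2$.

(ii) We distinguish cases according to the largest of the three terms.

- If it is $r^3$, then $r\ge\sqrt n$ and Theorem 3 applies.
- If it is $nr$, the slice $x_1=1$ has $o(r)$ samples in expectation. With probability $1-o(1)$ it has fewer than $r$, and Remark 1 applies.
- If it is $n\log n$, the $n$ slices $x_1=t$ are empty independently, each with probability at least $e^{-2m/n}=n^{-o(1)}$. With probability $1-o(1)$ one of them is empty, and Remark 1 applies. ∎

**Remark 4.** With the last assertion of Theorem 4, the same proof gives both parts for $\mathsf{CP}_r$ without the term $r^3$. This term is therefore the cost of replacing CP rank by matrix ranks.

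## VI. Numerical Comparisons

We take $d=7$, as in the comparison in [1], and let $r$ have order $n^a$. The table lists the exponent of $n$ in the number of samples, ignoring logarithms. For $a>1$, the rows on random samples refer to recovering 99% of the entries.

| $a$ | $0$ | $1/2$ | $1$ | $4/3$ | $2$ | $9/4$ | $3$ |
|---|---|---|---|---|---|---|---|
| One unfolding (parameter count) | $4$ | $9/2$ | $5$ | $16/3$ | $6$ | $25/4$ | $7$ |
| CP bound of [1] | $2$ | $5/2$ | $3$ | – | – | – | – |
| All unfoldings or all linear flattenings, random samples | $1$ | $3/2$ | $3$ | $10/3$ | $5$ | $21/4$ | $7$ |
| All linear flattenings, designed samples | $1$ | $3/2$ | $2$ | $8/3$ | $4$ | $9/2$ | $6$ |
| CP constraint, random samples | $1$ | $3/2$ | $2$ | $7/3$ | $3$ | $13/4$ | $4$ |

Each row is linear between consecutive columns. The third row changes slope at the points $a=j^2/(j+1)$ and $a=j$. It lies strictly below the CP bound of [1] for $a<1$ and meets it at $a=1$.

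## VII. Conclusions

We have determined how far the unfolding approach can be improved. Using all unfoldings together lowers the number of random samples to order $\Phi$, and adding every other linear flattening gains at most a constant factor. For $r\le n/6$, finite and unique completability both occur at order $n\log n+nr+r^3$.

Three questions remain open. First, for $r>n/6$ our upper bound for random samples recovers all but an arbitrarily small fraction of the entries, and we have not proved exact uniqueness there. Second, Theorems 1 and 2 differ by a factor of up to $\log^{d-2}r$. Third, our lower bounds do not cover nonlinear flattenings. These can pass the cactus barrier [20], and their sample complexity is not determined here.
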